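# Minimax Online Density Estimation of Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the game in which a player announces Bradley-Terry strengths for $n$ teams, an adversary picks a match and its winner, and the player pays the logarithmic loss. Matsumoto, Hatano and Takimoto (2015) stated a worst case regret bound of $O(n^{5/2}T^{1/3}\ln T)$ over $T$ trials. We show that the minimax regret is
$$\Theta\Big(\sqrt{n+n^3/\ln T}\;\,T^{\frac{n-2}{2n-2}}\Big)$$
for all $n\ge3$ and $T\ge2^n$, with constants that depend on neither $n$ nor $T$. This improves their bound for $n=3,4$ and shows that it is false for $n\ge5$.

We then determine how the regret depends on the radius $K$ of the comparator. The answer depends on the parity of $n$. A single algorithm attains it for all $K$ at once, up to a factor $\mathrm{poly}(n)\ln T$.

**Keywords:** online density estimation, Bradley-Terry model, minimax regret

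## 1. Introduction

Rating systems summarize paired comparisons by one number per team. In the Bradley-Terry model, team $i\in[n]$ has a strength $\theta_i>0$ and beats team $j$ with probability $\theta_i/(\theta_i+\theta_j)$. Matsumoto et al. (2015) introduced the following game, played for trials $t=1,\dots,T$.

1. The player announces strengths $\theta_t$.
2. The adversary selects a winner $i_t$ and a loser $j_t\ne i_t$.
3. The player pays $-\ln\big(\theta_{t,i_t}/(\theta_{t,i_t}+\theta_{t,j_t})\big)$.

The regret against a comparator $\theta$ is the player's total loss minus that of $\theta$. The *radius* of $\theta$ is $\max_{i,j}\theta_i/\theta_j$. Let $V(n,T,K)$ be the minimax regret against comparators of radius at most $K$, and let $V(n,T)=V(n,T,\infty)$.

The main theorem of Matsumoto et al. concerns Follow the Regularized Leader (FTRL) with virtual matches. Its bound involves the radius $K$ of the offline optimizer and the largest radius $\widetilde K$ of the algorithm's own predictions, and it yields $O(n^{5/2}T^{1/3}\ln T)$ in the worst case. They left lower bounds and the minimax regret open.

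To state our results, put $R=T^{\frac{n-2}{2n-2}}$ and
$$M(K)=\begin{cases}\min\{K,\;R\}&n\text{ even},\\ \min\{K,\;(K^2T^{n-3})^{\frac1{2n-2}},\;R\}&n\text{ odd}.\end{cases}$$

| Result | Radius $K$ | Worst case |
|---|---|---|
| OGD (Zinkevich, 2003), $K$ known | $n^{1/2}(\ln K)\sqrt T$ | $n^{3/2}\sqrt T\ln T$ |
| ONS (Hazan et al., 2007), $K$ known | $n^{3/2}K\ln T$ | vacuous |
| Matsumoto et al. (2015), as stated | involves $\widetilde K$ | $n^{5/2}T^{1/3}\ln T$ (false for $n\ge5$) |
| **Minimax regret, $T\ge2^n$** (Corollary 1) | | $\Theta(\sqrt{n+n^3/\ln T}\,R)$ |
| **Upper bound, $K$ unknown** (Theorem 4) | $n^{10}M(K)\ln T$ | $n^{10}R\ln T$ |
| **Lower bound, $K$ known** (Theorem 2) | $M(K)/n$ | $R/n$ |
| **2-norm FTRL** (Theorem 5) | | $n^5R\ln T$ |

Table 1: Regret bounds, up to absolute constants.

Our first result determines $V(n,T)$ up to an absolute constant whenever $T\ge2^n$. For three, four and five teams the rates are $T^{1/4}$, $T^{1/3}$ and $T^{3/8}$, with no logarithmic factor. The coefficient of $R$ falls from order $n$ at $T=2^n$ to order $\sqrt n$ once $\ln T\ge n^2$.

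Our second result is an algorithm with regret $O(n^{10}M(K)\ln T)$ against every comparator, where $K$ is that comparator's radius. The quantity $\widetilde K$ does not appear, and even a player who knows $K$ suffers $\Omega(M(K)/n)$.

Both strategies take time exponential in $n$. We also show that an efficient algorithm, FTRL with the 2-norm regularizer, attains the optimal worst case exponent of $T$.

## 2. Preliminaries

Throughout, $n\ge3$ and $T\ge2n$. We put $L=\ln T$ and $B=2nL$. The notation $X\lesssim Y$ means $X=O(Y)$, and all hidden constants are absolute.

### 2.1. Reparametrization and Cycle Laws

We use ratings $\gamma_i=\ln\theta_i$ and write $K(\gamma)$ for the radius. An outcome is an *arc* $a=(i,j)$ from the winner to the loser. Its *gap* is $\gamma(a)=\gamma_j-\gamma_i$ and its loss is $h(\gamma(a))$, where $h(x)=\ln(1+e^x)$. Let $\sigma=h'$ and
$$D(x,y)=h(y)-h(x)-\sigma(x)(y-x)\in[0,|y-x|].$$

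Comparators may be taken from the grid $\mathcal G=([0,B]\cap T^{-1}\mathbb Z)^n$, which satisfies $\ln|\mathcal G|\lesssim nL$.

**Lemma 1** *For each $\gamma\in\mathbb R^n$ there is $u\in\mathcal G$ with $K(u)\le2K(\gamma)$ and $h(u(a))\le h(\gamma(a))+2/T$ for all $a$.*

**Proof** Sort the ratings and reduce to $L$ every consecutive difference that exceeds $L$. A gap that increases is still at most $-L$, so its loss is at most $1/T$. Now translate the ratings into $[0,B]$ and round down. This changes each gap by at most $1/T$. ■

Let $C$ be a simple directed cycle, possibly of length two, and let $x\in\mathbb R^C$ have sum zero. The *cycle law* $(C,x)$ gives the arc $a\in C$ probability $f/\sigma(x_a)$, where
$$1/f=\sum_{a\in C}(1+e^{-x_a}).$$
We call $f$ its *flow*. By Jensen's inequality, $f\le1/4$.

**Lemma 2** *(i) Any $\gamma$ with gaps $x$ on $C$ minimizes the expected loss under $(C,x)$.*

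*(ii) A distribution $Q$ that is positive on all arcs has an expected loss minimizer $\gamma$, and $Q$ is a mixture of cycle laws whose gaps are those of $\gamma$. If $Q(a)\ge1/(n(n-1)T)$ for all $a$, these gaps lie in $[-B,B]$.*

**Proof** The gradient of the expected loss vanishes exactly when $F_a=Q(a)\sigma(\gamma(a))$ is a circulation. This gives (i).

In (ii), a minimizer exists because the expected loss tends to infinity with the radius. Write its circulation as a nonnegative combination of simple cycles. Dividing by $\sigma(\gamma(a))$ expresses $Q$ as a mixture of cycle laws.

For the last claim we use the cut argument of Matsumoto et al. (2015, Lemma 1). Suppose two consecutive sorted ratings differ by $g$. The flow from the upper group to the lower group is at most $e^{-g}$, and the reverse flow is at least $1/(2nT)$. Hence $g\le\ln(2nT)\le2L$. ■

Given a cycle law and a comparator $u$, write
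$$y_a=u(a),\qquad v_a=y_a-x_a,\qquad \nu=\max_{a\in C}|v_a|,\qquad \Delta=\sum_{a\in C}\frac{D(x_a,y_a)}{\sigma(x_a)}.$$
Since $\sum_{a\in C}v_a=0$, we have $\mathbb E[h(y_a)-h(x_a)]=\mathbb E D(x_a,y_a)=f\Delta$.

**Lemma 3** *Every $a\in C$ satisfies*
$$v_a^2\le(2+|v_a|)^2\,(1+e^{\min(x_a,y_a)})\,\Delta.\tag{1}$$
*Suppose $\nu>0$. Let $J=\{a\in C:|v_a|\ge\nu/(2n^2)\}$ and $z=\min_{a\in J}\min(x_a,y_a)$. Then $J$ contains arcs $a^+,a^-$ with $v_{a^+}\ge\nu/n$ and $v_{a^-}\le-\nu/n$. Moreover $\sum_{a\in C\setminus J}|v_a|\le\nu/(2n)$, and*
$$\nu^2\le4n^4(2+\nu)^2(1+e^z)\,\Delta.\tag{2}$$

See the Appendix for the proof.

We also use the minimax theorem (Sion, 1958) in the following form. For finitely many convex functions $\psi_a:\mathbb R^n\to\mathbb R$,
$$\inf_\gamma\max_a\psi_a(\gamma)=\max_Q\inf_\gamma\mathbb E_{a\sim Q}\,\psi_a(\gamma).\tag{3}$$

### 2.2. Existing Algorithms and Online Logistic Regression

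The game is a logistic regression problem whose instances are differences of unit vectors. Table 1 lists the bounds that Matsumoto et al. derived for Online Gradient Descent (OGD) and Online Newton Step (ONS). Tang et al. (2025) apply the OGD bound to Elo ratings. For $n=2$ the regret is logarithmic (see McMahan and Streeter, 2012).

Logarithmic regret is also possible if the player may predict with a mixture of models (Kakade and Ng, 2005; Foster et al., 2018). Those results do not apply here, because one rating vector must be announced before the pair is known.

For arbitrary instances in the unit ball of dimension at least two, Hazan et al. (2014) proved a lower bound $\Omega(\sqrt{D_0T})$ against comparators of norm at most $D_0$ when $T=O(e^{D_0})$. In their construction, a frequent instance holds the optimum in a region where two rare instances have almost linear losses. We borrow this idea. Their instances are not matches, so we replace the frequent one by a chain of teams.

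## 3. Bounds on the Minimax Regret

### 3.1. Lower Bounds

Let $\gamma^\circ$ minimize the expected loss under a distribution $Q$. Call a set of teams a *float* if exactly one arc of the support of $Q$ enters it and exactly one leaves it.

**Lemma 4** *Suppose there are $d$ disjoint floats whose $2d$ boundary arcs are distinct, each with gap $H$ and probability $\pi$. Let $1\le w\le H-2$. Then every player can be forced to have regret*
$$\Omega\big(dw\min\{\pi T,\sqrt{\pi T},e^{H-w}\}\big)$$
*against a comparator obtained from $\gamma^\circ$ by shifting each float by $\pm w$.*

**Proof** Let $T'\le T$ be the largest integer for which $s=\sqrt{2\pi T'}$ is at most $e^{H-w}/4$. Either $T'=T$, or $s^2\ge e^{2(H-w)}/32\ge1$. Draw $T'$ outcomes independently from $Q$. The player's expected loss is at least that of $\gamma^\circ$.

For one float, let $Y$ be the difference between the counts of its two boundary arcs. Then $\mathbb EY^2=s^2$ and $\mathbb EY^4\le s^2+3s^4$. Hölder's inequality gives $\mathbb E|Y|\ge\frac12\min(s,s^2)$.

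Shift the float so that the gap of its more frequent boundary arc decreases. Since $x\le h(x)\le x+e^{-x}$, the expected loss falls by at least
$$w\,\mathbb E|Y|-s^2e^{w-H}\ge\tfrac w4\min(s,s^2).$$
These savings add over the floats. In the remaining trials, draw matches between two fixed teams from the chosen comparator's model. This does not decrease the expected regret. ■

**Theorem 1** *If $T\ge2^n$, then $V(n,T)\gtrsim\sqrt{n+n^3/L}\;R$.*

**Proof** Let $d=\lceil n^2/(5L)\rceil\le\lceil n/3\rceil$ and $k=n-1-d\ge n/9$. Put $g=L/(k+1)+6$ and $R_k=T^{k/(2k+2)}$.

Give teams $0,\dots,k$ the ratings $0,-g,\dots,-kg$, and give each of the other $d$ teams the rating $-kg/2$. For each such team $j$, take the cycle law on $0\to1\to\dots\to k\to j\to0$ with these gaps. Let $Q$ be the uniform mixture of these laws. By Lemma 2(i), the ratings minimize its expected loss.

Each team $j$ is a float with $H=kg/2=\ln R_k+3k$. Also $1/f\le6ke^g$, so
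$$\pi T\gtrsim R_k^2/(kd)\ge\sqrt T/n^2\gtrsim1.$$
Lemma 4 with $w=k$ gives regret $\Omega(\sqrt{kd}\,R_k)$. Finally, $kd\gtrsim n+n^3/L$ and
$$\ln\frac R{R_k}=\frac{(d-1)L}{2(k+1)(n-1)}=O(1).\qquad■$$

**Theorem 2** *For every $K\ge2$, $V(n,T,K)\gtrsim M(K)/n$.*

**Proof** Write $M=M(K)$. One trial forces regret $\ln(4/3)$ against a comparator of radius 2, and the other trials can be filled as in Lemma 4. So assume $M\ge e^4$.

Let $k_1=\lceil n/2\rceil-1$, $k_2=\lfloor n/2\rfloor-1$ and $g=\ln(T/M^2)>0$. Then
$$\sum_{i=1}^2\min(\ln K,k_ig)=\min\{2\ln K,\;\ln K+k_2g,\;(n-2)g\}\ge2\ln M.$$
For odd $n$, the three required inequalities correspond to the three terms defining $M$. For even $n$, the middle quantity is the average of the other two.

We can therefore choose $0\le s_i\le\min(\ln K-1,k_ig)$ with $s_1+s_2=2H$, where $H=\ln M-1$. Form two chains. Chain $i$ has $k_i+1$ teams, whose ratings descend evenly from $s_i/2$ to $-s_i/2$. Close a cycle by letting the bottom of each chain beat the top of the other.

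Under this cycle law the second chain is a float with gap $H$, and $\pi T\ge Te^{-g}/(2n)=M^2/(2n)$. Apply Lemma 4 with $d=w=1$. The shifted comparator has radius at most $K$. ■

### 3.2. Upper Bound

In this subsection $T\ge2^n$, so $n\lesssim L$. A quantity is *negligible*, written "negl", if it is $O(L^cT^{1/5})$ for an absolute constant $c$. Since $R\ge T^{1/4}$, a sum of $L^{O(1)}$ such terms is $O(R)$.

We first pass to a stochastic adversary, as in Abernethy et al. (2009). We keep the curvature as a negative offset, as in Rakhlin and Sridharan (2014).

Call an object at trial $t$ *predictable* if it is determined by the earlier outcomes. A *cycle strategy* draws the outcome $a_t$ from a predictable cycle law $(C_t,x_t)$ with gaps in $[-B,B]$. Let $f_t$, $v_{t,a}$ and $\Delta_t$ be the quantities of Section 2.1; the last two depend on the comparator $u$. For $a\in C_t$, put
$$\xi_{t,a}=f_t-\sigma(x_{t,a})\mathbf 1\{a_t=a\},\qquad P_t=f_t\Delta_t/6.$$
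Given the past, $\xi_{t,a}$ has mean zero and variance at most $f_t$.

The *flow* of a set of trials is the sum of their $f_t$. A *selection* $\mathcal I$ is a set of pairs $(t,a)$ with $a\in C_t$, whose membership is predictable. Its trials are those $t$ that occur in it. Define
$$G_c(\mathcal I)=\mathbb E\max_{u\in\mathcal G}\Big[\sum_{(t,a)\in\mathcal I}\xi_{t,a}v_{t,a}-c\sum_{t\text{ a trial of }\mathcal I}P_t\Big].$$
We will repeatedly replace $x_{t,a}$ in $v_{t,a}=u(a)-x_{t,a}$ by another predictable number. In the first sum, this adds a mean-zero term that does not involve $u$, so $G_c$ is unchanged.

**Lemma 5** *For some cycle strategy, $V(n,T)\le G_3(\text{all pairs})+\mathrm{negl}$.*

See the Appendix for the proof. We fix such a strategy from now on.

Let $\rho=L/5$ and $\Lambda=B^2e^\rho$, so $\Lambda$ is negligible. An arc of $C_t$ is *long* if $x_{t,a}>\rho$, and *short* otherwise. Let $S_t$ be the sum of the long gaps. Define the *softness* of a pair by
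$$A_{t,a}=\begin{cases}e^{S_t/2}&\text{if }a\text{ is long and }C_t\text{ has at least two long arcs},\\0&\text{otherwise.}\end{cases}$$

The next lemma shows that the offset ties a comparator's gap to the median of past gaps.

**Lemma 6** *Fix an arc $a$ and an outcome sequence. Let $I$ be a set of trials of flow at least $m>0$, with $a\in C_t$ and $A_{t,a}\le A$ for all $t\in I$. Let $c$ be an $f_t$-weighted median of $(x_{t,a})_{t\in I}$. Then for all $u\in\mathcal G$ and $Z,w\ge0$,*
$$Z\,|u(a)-c|\le Zw+\frac1n\sum_{t\in I}P_t+O\Big(n^5(\Lambda+Ae^{-w/8})\frac{Z^2}m\Big).$$

**Proof** We claim that $|v_{t,a}|\ge w$ implies
$$v_{t,a}^2\lesssim n^4(\Lambda+A_{t,a}e^{-w/8})\,\Delta_t.\tag{4}$$
Note that $\nu\le2B$. If $a$ is short, (4) follows from (1). If the set $J$ of Lemma 3 contains a short arc, it follows from (2).

Otherwise $a$ and all arcs of $J$ are long. Since $|J|\ge2$, we have $A_{t,a}=e^{S_t/2}$. The negative parts of $v$ sum to at least $\nu$, and at least $\nu/2$ of this lies in $J$. Thus the values $\min(x,y)$ sum over $J$ to at most $S_t-\nu/2$, and so $z\le\max(0,S_t/2-\nu/4)$. Hence
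$$(2+\nu)^2(1+e^z)\lesssim B^2+e^{S_t/2-\nu/8}.$$
As $\nu\ge w$, (2) gives (4).

Let $b=|u(a)-c|$. If $b\le w$, there is nothing to prove. Otherwise, trials of flow at least $m/2$ have $|v_{t,a}|\ge b>w$. By (4),
$$mb^2\lesssim n^4(\Lambda+Ae^{-w/8})\sum_{t\in I}P_t.$$
Now use $Zb\le\kappa b^2+Z^2/(4\kappa)$, with $\kappa$ a small constant times $m/(n^5(\Lambda+Ae^{-w/8}))$. ■

Applying Lemma 6 to each arc separately gives a bound that loses a power of $n$.

**Lemma 7** *Let $\mathcal I$ be a selection whose pairs always have softness at most $A$ and whose trials always have flow at most $m$. If $A=0$, then $G_1(\mathcal I)\le\mathrm{negl}$. Otherwise*
$$G_1(\mathcal I)\lesssim n^7\min\Big\{\sqrt m\,\ln\Big(2+\frac A{\sqrt m}\Big),\;A\ln\Big(2+\frac{\sqrt m}A\Big)\Big\}+\mathrm{negl}.$$

See the Appendix for the proof.

To get the right dependence on $n$, we use the fact that short arcs almost fix the differences of their endpoints. A cycle with many short arcs therefore leaves the comparator few degrees of freedom.

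**Lemma 8** *Let $I$ be a predictable set of trials whose flow is always at most $m$. Suppose each $t\in I$ has at least $k\ge1$ short arcs, between $2$ and $r$ long arcs, and $e^{S_t/2}\le A$. Let $\mathcal I$ consist of the long arcs of these trials, and put $N=n(n-k)/k$. Then*
$$G_2(\mathcal I)\lesssim\sqrt{r^3Nm}\;\ln\big(n+nA/\sqrt m\big)+\mathrm{negl}.$$

**Proof** We may assume $r\le n$. Replacing every $x_{t,a}$ by $0$ gives $G_2(\mathcal I)\le n^2B\sqrt m$. So we may also assume that $m_0=m/n^{16}$ is at least $1$.

*Step 1: centers.* A *typed arc* is an arc together with a label, long or short. It becomes *ripe* once the past trials of $I$ in which it occurred with that label have flow at least $m_0$. At that moment, fix its *center* as the weighted median of its gaps in those trials.

A trial of $I$ is *mature* if all its typed arcs are already ripe. The immature trials have flow at most $4n^2m_0$. By Lemma 7, their pairs use one copy of the offset and contribute
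$$O\big(\sqrt m\ln(2+n^7A/\sqrt m)\big)+\mathrm{negl}.$$
It remains to treat the mature trials with the other copy.

Let $U$ be the largest distance between $u(a)$ and the center, over all long typed arcs that ever ripen. Define $U'$ likewise for short typed arcs. Empty maxima are zero.

*Step 2: anchors.* Process the mature trials in order. Assign each one to the first earlier *anchor* that shares a team with its cycle. If there is none, its cycle becomes a new anchor, and the trial is assigned to it. Anchors are vertex-disjoint, so there are at most $n/k$ of them.

The short arcs of an anchor form a forest, which divides $[n]$ into at most $n-k$ *parts*. There are thus at most $N$ parts over all anchors.

Fix an anchor $\alpha$, and let $o$ be the head of one of its long arcs. When a team $i$ first occurs in a cycle assigned to $\alpha$, choose a directed walk from $o$ to $i$ as follows. If $i$ is on the anchor, follow the anchor. Otherwise follow the anchor to a shared team, and then follow the current cycle.

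Let $\zeta_i$ be the sum of the centers along this walk, which is predictable. Let $\varepsilon_i=u_i-u_o-\zeta_i$. The walk has at most $2r$ long and $2n$ short arcs, so
$$|\varepsilon_i|\le2rU+2nU'.$$
If $i$ and $i'$ lie in the same part, their walks differ by a stretch of short arcs of the anchor. Hence $|\varepsilon_i-\varepsilon_{i'}|\le nU'$.

Let $p(i)$ be the part of $i$. Let $\bar\varepsilon_p$ be the value of $\varepsilon$ at a representative of $p$, or zero if $p$ never occurs. For an arc $a=(i,j)$ of a cycle assigned to $\alpha$,
$$u(a)-(\zeta_j-\zeta_i)=\bar\varepsilon_{p(j)}-\bar\varepsilon_{p(i)}+\omega_{\alpha,a},\qquad|\omega_{\alpha,a}|\le2nU',\tag{5}$$
where $\omega_{\alpha,a}$ does not depend on the trial.

*Step 3: second moments.* Let $Y_{\alpha,a}$ be the sum of $\xi_{t,a}$ over the trials assigned to $\alpha$ in which $a$ is long. Let $X$ be the vector indexed by the parts of all anchors whose block for $\alpha$ is
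$$\sum_{a=(i,j)}Y_{\alpha,a}(\mathbf 1_{p(j)}-\mathbf 1_{p(i)}).$$
Number the parts in order of creation. Then $X$ is the final value of a martingale in dimension at most $N$.

Up to sign, its increment at a mature trial is the centered version of a vector that has squared norm at most $2\sigma(x_{t,a_t})^2$ if $a_t$ is long and vanishes otherwise. The conditional second moment of the increment is thus at most $2rf_t$, so $\mathbb E\|X\|^2\le2rm$. Also $\sum_{\alpha,a}\mathbb EY_{\alpha,a}^2\le rm$, and this sum has at most $n^3$ terms.

Replace $x_{t,a}$ by $\zeta_j-\zeta_i$. By (5) and Cauchy-Schwarz, the sum over the mature pairs is then at most $ZU+Z'U'$, where
$$Z=2r\sqrt N\|X\|,\qquad Z'=2n\sqrt N\|X\|+2n\sum_{\alpha,a}|Y_{\alpha,a}|.$$
These variables do not depend on $u$. They satisfy $\mathbb EZ^2\le8r^3Nm\le8n^5m$ and $\mathbb EZ'^2\lesssim n^6m$.

Apply Lemma 6 to the arc attaining $U$, with $w=8\ln(1+n^{26}A/\sqrt m)$. Apply it to the arc attaining $U'$, with softness $0$ and $w=0$. Together the two applications use at most $\frac2n\sum_{t\in I}P_t$ of the offset. The remaining terms do not depend on $u$, and their expectation is at most
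$$w\sqrt{8r^3Nm}+O(n^{26}Ae^{-w/8})+\mathrm{negl}.$$
The middle term is $O(\sqrt m)$, and $w\lesssim\ln(n+nA/\sqrt m)$. ■

We can now prove the matching upper bound.

**Theorem 3** *If $T\ge2^n$, then $V(n,T)\lesssim\sqrt{n+n^3/L}\;R$.*

**Proof** We start from Lemma 5. By Lemma 7, the pairs of softness zero use one copy of the offset and contribute a negligible amount. Two copies remain for the long arcs of trials with at least two long arcs.

Such a trial has $k_t\in[1,n-2]$ short arcs, whose gaps sum to $-S_t$. Put $\delta_t=(n-2)/k_t-1$. By Jensen's inequality,
$$f_t\le\frac{e^{-S_t/k_t}}{k_t}=\frac{1+\delta_t}{n-2}\exp\Big(-\frac{(1+\delta_t)S_t}{n-2}\Big)\lesssim\frac1n\exp\Big(-\frac{S_t}{n-2}-\frac{\delta_t\rho}n\Big).\tag{6}$$
The last step uses $S_t>2\rho$ and $(1+\delta_t)e^{-\delta_t\rho/n}=O(1)$, which holds because $\rho/n\ge(\ln2)/5$.

Place the trial in the class $(\ell,b)$, where the integers $\ell\ge0$ and $b$ satisfy
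$$2^\ell\le1+n\delta_t<2^{\ell+1},\qquad b-1<\frac{S_t-2\ln R}{n-2}\le b.$$
There are $O(\ln n)$ possible values of $\ell$ and $O(nB)$ possible values of $b$. So the negligible terms of all classes sum to $O(R)$.

Put $\beta_\ell=(2^\ell-1)\rho/n^2$. By (6) and the identity $TR^{-2/(n-2)}=R^2$, the flow and the softness of a class are bounded by
$$m=\frac{c_1R^2}n\,e^{-b-\beta_\ell},\qquad A=Re^{b(n-2)/2},$$
for an absolute constant $c_1\ge1$.

For $b<0$, Lemma 7 bounds the contribution of the class by $O(n^8|b|e^{-|b|(n-2)/2}R)$. The sum over all $\ell$ and $b<0$ is $O(n^9e^{-n/2}R)=O(R)$.

For $b\ge0$ we use Lemma 8. The number of long arcs is at most $S_t/\rho\le(L+bn)/\rho\lesssim1+b$. Every value of $k_t$ allowed in the class satisfies
$$\frac{n(n-k_t)}{k_t}=n\delta_t+\frac{2n(1+\delta_t)}{n-2}\le6(1+n\delta_t),$$
so we may take $N\le12\cdot2^\ell$. Also $\ln(n+nA/\sqrt m)\lesssim n(1+b)(1+\beta_\ell)$. The class therefore contributes at most a constant times
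$$\sqrt n\,R\cdot(1+b)^{5/2}e^{-b/2}\cdot2^{\ell/2}e^{-\beta_\ell/4}.$$

The sum over $b\ge0$ converges. In the sum over $\ell$, the factor $e^{-\beta_\ell/4}$ decays doubly exponentially once $2^\ell>1+n^2/\rho$. That sum is therefore $O(\sqrt{1+n^2/\rho})$, which proves the theorem. ■

Theorems 1 and 3 give our first main result.

**Corollary 1** *For all $n\ge3$ and $T\ge2^n$,*
$$V(n,T)=\Theta\Big(\sqrt{n+n^3/\ln T}\;\,T^{\frac{n-2}{2n-2}}\Big).$$

## 4. Algorithms without Knowledge of the Radius

In this section we assume only $T\ge2n$.

### 4.1. Aggregation with Radius-Dependent Learning Rates

Give each $u\in\mathcal G$ the learning rate $\eta_u=1/(c_0n^9M(K(u)))$, where $c_0$ is a large absolute constant. Define
$$\Psi_t=\sum_{u\in\mathcal G}\exp\Big(\eta_u\sum_{s\le t}\big[h(\gamma_s(a_s))-h(u(a_s))\big]\Big).$$
At trial $t$, the algorithm predicts a minimizer $\gamma_t$ of $\max_{a_t}\Psi_t$. This objective is convex and tends to infinity with the radius, so a minimizer exists.

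The rule is a variant of the Aggregating Algorithm (Vovk, 1998). Passing from a stochastic inequality to a worst case guarantee through (3) follows van Erven et al. (2015). The inequality we need is the following.

**Lemma 9** *For every $u\in\mathcal G$ and every cycle law $(C,x)$,*
$$\mathbb E\exp\big(\eta_u[h(x_a)-h(u(a))]\big)\le1+1/T.$$

**Proof** Write $K=K(u)$, $M=M(K)$, $\eta=\eta_u$ and $g=\ln(1/f)$. Every gap satisfies $-g\le x_a\le ng$.

*Very small flow.* Since $h/\sigma\le h+1$, we have $\mathbb Eh(x_a)\le fn(2+ng)$. Using $e^s\le1+se^s$ and $\eta\le1/(4n)$,
$$\mathbb Ee^{\eta h(x_a)}\le1+2\eta e^{g/4}fn(2+ng)\le1+5\eta n^2e^{-g/2}.$$
On the other hand, $h(u(a))\ge1/(2K)$. So the lemma holds if $e^{g/2}\ge10n^2K$.

Assume the contrary. Then $\nu\le ng+\ln K\lesssim n\ln(nK)$. Since $K\le T^{2n}$, we have $M\ge\min(\sqrt K,T^{1/4})\ge K^{1/(8n)}$. It follows that $(2+\nu)^2\lesssim n^4M$. For large $c_0$, therefore,
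$$32n^5\eta(2+\nu)^2\le1.\tag{7}$$

*Large curvature.* Let $X=h(x_a)-h(y_a)=-\sigma(x_a)v_a-D(x_a,y_a)$. Then $|X|\le\nu$, $\mathbb EX=-f\Delta$ and $\mathbb EX^2\le2f(n\nu^2+\nu\Delta)$. By (7), $\eta\nu\le1/4$. The inequality $e^s\le1+s+s^2$ for $s\le1$ gives
$$\mathbb Ee^{\eta X}\le1-\tfrac12\eta f\Delta+2n\eta^2f\nu^2.\tag{8}$$
So the lemma holds if $\Delta\ge4n\eta\nu^2$.

*Small curvature.* Otherwise $\nu>0$, and (2) gives $1\le16n^5\eta(2+\nu)^2(1+e^z)$. With (7), this yields $z\ge0$ and $e^z\ge1/(32n^5\eta(2+\nu)^2)$. Put $\epsilon=\nu/(8n)$. Since $(2+\nu)^2\lesssim n^2e^\epsilon$, for large $c_0$ we obtain
$$z\ge\ln M-\epsilon.$$
In particular $\ln K\ge y_{a^+}\ge z+8\epsilon>\ln M$. So $M\ne K$, and two cases remain.

If $M=R$, then $2\ln M=(n-2)\ln(T/M^2)$. The gaps $x$ sum to zero, so
$$(n-2)g\ge x_{a^+}+x_{a^-}\ge2z+8\epsilon\ge(n-2)\ln(T/M^2)+6\epsilon.$$

Otherwise $n=2k+3$ and $M^{2k+2}=KT^k$. Deleting $a^+$ and $a^-$ from $C$ leaves two paths, one of which has at most $k$ arcs. On this path, arcs in $J$ have $y_a\ge0$, and the others have $y_a\ge-g-|v_a|$. So $y$ sums over the path to at least $-kg-4\epsilon$. Together with $a^+$ and $a^-$, the path forms a directed walk, along which $y$ sums to at most $\ln K$. Hence
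$$kg\ge2z+4\epsilon-\ln K\ge k\ln(T/M^2)+2\epsilon,$$
which also forces $k\ge1$.

In both cases $f\le(M^2/T)e^{-\nu/(4n^2)}$. Thus $f\nu^2\le16n^4M^2/T$, and the last term of (8) is at most $1/T$. ■

This gives our second main result.

**Theorem 4** *On every outcome sequence, and simultaneously for all $K\ge1$, the algorithm has regret $O(n^{10}M(K)\ln T)$ against every comparator of radius at most $K$.*

**Proof** Let $Q$ be positive on all arcs, and let $\gamma_t$ minimize its expected loss. By Lemmas 2(ii) and 9, $\mathbb E_Q\Psi_t\le(1+1/T)\Psi_{t-1}$.

The function $Q\mapsto\inf_{\gamma_t}\mathbb E_Q\Psi_t$ is concave and nonnegative. Mixing an arbitrary $Q$ with a vanishing amount of the uniform distribution shows that this function is at most $(1+1/T)\Psi_{t-1}$ everywhere.

By (3), the algorithm ensures $\Psi_t\le(1+1/T)\Psi_{t-1}$, so $\Psi_T\le e|\mathcal G|$. Its regret against $u\in\mathcal G$ is therefore at most $(1+\ln|\mathcal G|)/\eta_u$. Lemma 1 completes the proof, because $M$ is nondecreasing and $M(2K)\le2M(K)$. ■

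### 4.2. FTRL with the 2-Norm Regularizer

Let $\Phi_t(\gamma)=\sum_{s\le t}h(\gamma(a_s))+\frac\lambda2\|\gamma\|_2^2$, and predict $\gamma_t=\arg\min_\gamma\Phi_{t-1}(\gamma)$. Each trial requires one strongly convex minimization in $n$ variables.

**Theorem 5** *With $\lambda=3R/\ln T$, the regret against every comparator is $O(n^5R\ln T)$.*

See the Appendix for the proof.

## 5. Discussion

**The $T^{1/3}$ Bound** Theorem 4 of Matsumoto et al. (2015) states regret $O(n^{3/2}(\ln\widetilde K+\ln K)T^{1/3})$ for FTRL with virtual matches of weight $T^{1/3}/\sqrt n$. This fails for every fixed $n\ge5$, even under their assumption that $K$ is finite.

Indeed, Theorem 2 gives a sequence with regret $\Omega(R/n)$ against a comparator of radius at most $T$. Append the $n$ outcomes $(1,2),(2,3),\dots,(n,1)$. The regret falls by at most $O(nL)$. Every cut is now crossed in both directions, so the cut argument in Lemma 2 gives $\ln K=O(nL)$. The virtual matches give $\ln\widetilde K=O(nL)$ in the same way. The stated bound would be $O(n^{5/2}T^{1/3}\ln T)$, whereas $R\ge T^{3/8}$.

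The error lies in the proof of their Lemma 3. If $(i,j)$ has gap $x$, the loss gradients satisfy $\nabla g_{ji}=-e^{-x}\nabla g_{ij}$. With win counts $t_{ij}$ and $t_{ji}$, the coefficient of $\nabla g_{ij}\nabla g_{ij}^\top$ in the Hessian is therefore $(t_{ij}+t_{ji})e^{-x}$. Their proof uses $t_{ij}e^{-x}+t_{ji}e^{x}$ instead.

**Parity** The hard instance of Theorem 2 has two chains, and each must fit in a rating interval of length $\ln K$. For odd $n$ the chains cannot have equal sizes. As a result, $M(K)$ reaches its largest value at $K=R$ for even $n$, but only at $K=\sqrt T$ for odd $n$.

**Bayesian Approach** Matsumoto et al. asked whether a Bayesian method achieves $O(\ln T)$ regret. By Theorem 2, no method in this protocol does so in the worst case when $n\ge3$. If the pair were revealed before the prediction, the Bayes mixture over $\mathcal G$ would have regret $O(n\ln T)$. The polynomial rate comes from having to commit to the ratings first.

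## 6. Conclusion

We determined the minimax regret for Bradley-Terry models up to an absolute constant for all $n\ge3$ and $T\ge2^n$. We also gave an algorithm whose regret is optimal for every radius at once, up to a factor $\mathrm{poly}(n)\ln T$.

We did not optimize the powers of $n$ in Theorems 4 and 5. It remains to attain Corollary 1 in time polynomial in $n$ and $T$, and to close the gap between Theorems 2 and 4.

## Appendix

### Proof of Lemma 3

Let $q=\sigma(x)$, $q'=\sigma(y)$ and $v=y-x$. Then $D(x,y)$ is the relative entropy between the Bernoulli laws with means $q$ and $q'$. Put $b=\sqrt{qq'}+\sqrt{(1-q)(1-q')}$. By Jensen's inequality,
$$D(x,y)\ge-2\ln b\ge1-b^2=\Big(\sqrt{q(1-q')}-\sqrt{q'(1-q)}\Big)^2=q\,\frac{(e^{v/2}-1)^2}{1+e^y}.$$
For $v\ge0$, the last fraction equals $(1-e^{-v/2})^2/(e^{-v}+e^x)$. So for either sign of $v$,
$$\frac{D(x,y)}{\sigma(x)}\ge\frac{(1-e^{-|v|/2})^2}{1+e^{\min(x,y)}}.$$
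Since $1-e^{-|v|/2}\ge|v|/(2+|v|)$, this proves (1).

Applying (1) to the arc attaining $z$ gives (2). The positive parts and the negative parts of $(v_a)$ have the same sum, which is at least $\nu$. As $|C|\le n$, the arcs $a^+$ and $a^-$ exist. The bound on $\sum_{a\in C\setminus J}|v_a|$ follows from the definition of $J$. ■

### Proof of Lemma 5

Define functions of the outcome history by
$$W_T=-\min_{u\in\mathcal G}\sum_th(u(a_t)),\qquad W_{t-1}=\inf_\gamma\max_{a_t}\big[h(\gamma(a_t))+W_t\big].$$
By Lemma 1, $V(n,T)\le W_0+2$. Changing one outcome changes $W_T$ by at most $h(B)-h(-B)=B$. By backward induction, the same holds for every $W_t$.

Let $\phi(Q)=\inf_\gamma\mathbb E_Qh(\gamma(a))$. By (3), at each history some $Q$ satisfies $W_{t-1}=\phi(Q)+\mathbb E_QW_t$. Mix $Q$ with the uniform distribution, giving the latter weight $1/T$. The concave function $\phi$ attains its maximum $\ln2$ at the uniform distribution, so it does not decrease. The term $\mathbb E_QW_t$ decreases by at most $B/T$.

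By Lemma 2(ii) and averaging, some cycle law with gaps in $[-B,B]$ satisfies
$$W_{t-1}\le\mathbb E\big[h(x_{t,a_t})+W_t\big]+B/T.$$
Choose such a law at every history, and write $D_t=D(x_{t,a_t},u(a_t))$. Since $\sum_av_{t,a}=0$,
$$h(x_{t,a_t})-h(u(a_t))=\sum_{a\in C_t}\xi_{t,a}v_{t,a}-D_t.$$
Consequently
$$W_0\le B+G_3(\text{all pairs})+\mathbb E\max_u\sum_t(3P_t-D_t).$$

Here $0\le D_t\le2B$, and $D_t$ has conditional mean $6P_t$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(3P_s-D_s)/(2B)\big)$ is a supermartingale for each $u$. Summing over $u$ and applying Jensen's inequality bounds the last expectation by $2B\ln|\mathcal G|$, which is negligible. ■

### Proof of Lemma 7

Fix an arc $a$. Its *clock* at trial $t$ is the flow of the earlier trials $s$ with $(s,a)\in\mathcal I$. Divide the trials with $(t,a)\in\mathcal I$ into blocks. Block $I_{-1}$ has clock below $1$, and for $j\ge0$, block $I_j$ has clock in $[2^j,2^{j+1})$. Blocks with $j\ge0$ and $2^j>\min(m,T)$ are empty.

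Recall that $f_t\le1/4$. So $I_{-1}$ has flow at most $2$, and $I_j$ has flow at most $2^{j+1}$ for $j\ge0$. If such an $I_j$ is nonempty, then $I_{j-1}$ has flow at least $2^{j-2}$.

Let $Y_j=\sum_{t\in I_j}\xi_{t,a}$. On $I_{-1}$, replace $x_{t,a}$ by $0$. This block then contributes at most $B\,\mathbb E|Y_{-1}|=O(B)$.

On $I_j$ with $j\ge0$, replace $x_{t,a}$ by the weighted median $c_j$ of the gaps in $I_{j-1}$. The block then contributes $Y_j(u(a)-c_j)$. Put $s_j=2^{j/2}$, and apply Lemma 6 to $I_{j-1}$ with $Z=|Y_j|$ and $w=8\ln(1+A/s_j)$. We have $\mathbb EY_j^2\le2s_j^2$ and $Ae^{-w/8}\le s_j\ln(1+A/s_j)$. Apart from the offset, the expected contribution is therefore
$$O\big(n^5s_j\ln(1+A/s_j)+n^5\Lambda\big).$$

Over all arcs, a trial lies in at most $n$ blocks, so at most one copy of the offset is used. There are fewer than $n^2$ arcs, each with $O(L)$ blocks. Hence
$$G_1(\mathcal I)\lesssim n^7\sum_{j\ge0:\;s_j\le\sqrt m}s_j\ln(1+A/s_j)+\mathrm{negl}.$$

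The sum vanishes if $A=0$. For $s_j\le s$ we have $\ln(1+A/s_j)\le\ln(1+A/s)+\ln(s/s_j)$. So the terms with $s_j\le s$ sum to $O(s\ln(2+A/s))$.

Taking $s=\sqrt m$ gives the first bound. For the second, take $s=A$ and note that there are $O(\ln(2+\sqrt m/A))$ further terms, each at most $A$. ■

### Proof of Theorem 5

By the standard FTRL inequality (Shalev-Shwartz, 2011, Lemma 2.3), the regret against $u$ is at most
$$\frac\lambda2\|u\|_2^2+\sum_t\big[h(\gamma_t(a_t))-h(\gamma_{t+1}(a_t))\big].$$
By Lemma 1 we may take $u\in\mathcal G$, so the first term is $O(n^3RL)$.

Fix $t$. Put $x_a=\gamma_{t+1}(a)$ and $v_a=\gamma_t(a)-x_a$. Let $N_a$ be the number of occurrences of $a$ in the first $t$ trials, and let $F_a=N_a\sigma(x_a)$. Write $N,F,v,q$ for the values of $N_a,F_a,v_a,\sigma(x_a)$ at $a=a_t$.

We have $\lambda\ge3T^{1/4}/L\ge2$, so strong convexity gives $|v_a|\le2/\lambda\le1$. Both $h'$ and $h''$ vary by at most a factor $e$ on an interval of length one. Therefore
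$$\lambda v^2+\sum_aF_a\sigma(-x_a)v_a^2\lesssim\langle\nabla\Phi_t(\gamma_t),\gamma_t-\gamma_{t+1}\rangle=\sigma(\gamma_t(a_t))\,v\lesssim qv.\tag{9}$$
In particular $v\ge0$, and the $t$-th summand is $O(qv)=O(q^2/\lambda)$.

Let $m=6n^2R^2$. A trial with $F\le m$ has $q\le\min(1,m/N)$. Each arc takes each value of $N$ at most once, so these trials contribute $O(n^2m/\lambda)=O(n^4RL)$.

Now suppose $F>m$. By stationarity, the net outflow of $(F_a)$ at team $i$ is $\lambda\gamma_{t+1,i}$, so the ratings sum to zero. If consecutive sorted ratings differ by $g$, the net outflow of the upper group is at least $\lambda g/2\ge g$ and at most $Te^{-g}$. Hence $g\le L$. The net outflow of any set of teams thus has absolute value at most $\lambda n^2L<F/2$.

Consider the teams reachable from the head of $a_t$ along arcs with $F_a\ge F/n^2$. This set contains the tail of $a_t$, since otherwise its inflow would be at least $F$ and its outflow at most $F/4$. So $a_t$ lies on a simple cycle of such arcs.

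On this cycle $e^{x_a}\ge F_a/T\ge R^2/T$, that is, $x_a\ge-L/(n-1)$. The gaps sum to zero, so the second largest is at most $\ln R$. Thus $\sigma(-x_a)\ge1/(2R)$ for every arc of the cycle other than one with the largest gap.

The $v_a$ also sum to zero around the cycle, so $v^2$ is at most $n$ times the sum of $v_a^2$ over those arcs. By (9), $Fv^2/(n^3R)\lesssim qv$. Hence
$$qv\lesssim n^3Rq^2/F\le n^3R/N.$$
Summing over arcs and over $N\le T$ gives $O(n^5RL)$. ■
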